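\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Constrained Efficiency of the
Efficiency-adjusted Deferred Acceptance Mechanism under Partial Priority
Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

Kitahara and Okumura (2026a) show that the efficiency-adjusted deferred
acceptance (EADA) mechanism selects a constrained efficient matching whenever
school priorities are strict partial orders. This paper gives a short proof
of their theorem, relying only on the classical properties of deferred
acceptance. The proof uses the order in which students and schools leave the
mechanism, one application of transitivity, and a count of seats. We also
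examine acyclic priorities. On that domain, an example shows that the
mechanism as they define it can be Pareto dominated by a stable matching,
contrary to their second theorem. After a small modification, which has no
effect under partial orders, our argument shows that no such domination
occurs, although the outcome need not be stable.

\newpage

\section{Introduction}

School priorities often leave some pairs of students unranked. Deferred
acceptance (Gale and Shapley, 1962) can be run only after these pairs are
ordered, and the added comparisons may be costly to students; see Erdil and
Ergin (2008) and Abdulkadiro\u{g}lu et al. (2009). One therefore looks for a
constrained efficient matching: a matching that is stable under the original
priorities and that no other such matching Pareto dominates.

When priorities are weak orders, two methods are well known. Erdil and Ergin
(2008) repeatedly implement stable improvement cycles. Kesten (2010) proposes
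the efficiency-adjusted deferred acceptance (EADA) mechanism, which Tang and
Yu (2014) simplify by rerunning deferred acceptance after removing the
underdemanded schools and their students.

Both methods have been carried beyond weak orders. Dur et al. (2019) study
improvement cycles when some priority violations are allowed, and Kitahara
and Okumura (2021) study them under strict partial orders. Kitahara and
Okumura (2026a, Theorem 1) show that the EADA mechanism, too, is constrained
efficient under strict partial orders. This result underlies their comparison
of the two methods and their analysis of priority adjustments (Kitahara and
Okumura, 2026b).

Their proof has four parts. It follows the rejections within deferred
acceptance to show that no student loses from one round to the next. It
obtains non-wastefulness from the Reshuffling Lemma of Erdil (2014). It
proves by induction, with several cases, that every intermediate matching is
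stable. Finally, it excludes a stable Pareto improvement by comparing two
groups of reassigned students and applying the Reshuffling Lemma again.

The present paper gives a shorter proof of the same theorem. We organize it
around the following property of the final matching: \emph{if a student
prefers a school to her assignment, then she, or someone with priority over
her there who also prefers it, left the mechanism before that school did.}
Every school that survives the first round ends up full, so non-wastefulness
follows at once. The property also forces all students who gain from a stable
Pareto improvement into schools that outlast the first of them to leave, and
those schools have no room. Fairness is checked separately, in a single round
for each student. Thus we need neither the Reshuffling Lemma nor the
stability of the intermediate matchings, and deferred acceptance enters only
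through its textbook properties.

Several ideas come from earlier work. That the rounds of the mechanism harm
no student goes back to Kesten (2010) and Tang and Yu (2014), and deducing
such a comparison from student optimality is a standard argument. Tang and Yu
(2014) also observe that students at underdemanded schools cannot gain from a
Pareto improvement. The choice of the earliest-eliminated gainer and the use
of transitivity to pass a restriction down the priority order are taken from
Kitahara and Okumura (2026a), whose proof also contains two instances of the
property above. Our contribution is to state the property in general and to
show that, together with a count of seats, it replaces most of the remaining
argument.

The proof also locates the role of transitivity. Kitahara and Okumura (2026a,
Theorem 2) state that, under acyclic priorities, no stable matching Pareto
dominates the EADA outcome. We give a counterexample to this statement for
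the mechanism as they define it. We then show that the statement holds once
the restrictions imposed in each round are computed from the current
preferences instead of the original ones.

\section{Model}

We follow the notation of Kitahara and Okumura (2026a). There are finite sets
$I$ of students and $S$ of schools, and school $s$ has $q_{s}\geq 1$ seats.
The preference $P_{i}$ of student $i$ is a strict linear order on
$S\cup \{\emptyset \}$, where $\emptyset $ is the outside option, and $R_{i}$
is the associated weak relation. School $s$ is \textbf{acceptable} under
$P_{i}$ if $sP_{i}\emptyset $. The priority of $s$ is an asymmetric relation
$\succ _{s}$ on $I$. A \textbf{school choice problem} is a list
$G=(I,S,P,\succ ,q)$.

A \textbf{matching} $\mu $ gives each student $i$ an assignment
$\mu (i)\in S\cup \{\emptyset \}$ so that each school $s$ receives at most
$q_{s}$ students. School $s$ is \textbf{full} if it receives exactly $q_{s}$.
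A matching $\mu $ is

\begin{description}
\item \textbf{individually rational} if $\mu (i)R_{i}\emptyset $ for every
$i$,

\item \textbf{non-wasteful} if every school $s$ with $sP_{i}\mu (i)$ for some
$i$ is full,

\item \textbf{fair} for $\succ $ if $\mu (i)=s$ and $h\succ _{s}i$ imply
$\mu (h)R_{h}s$.
\end{description}

\noindent It is \textbf{stable} for $\succ $ if it has all three properties.
A matching $\nu $ \textbf{Pareto dominates} $\mu $ if $\nu \neq \mu $ and
$\nu (i)R_{i}\mu (i)$ for every $i$. We write $\mathcal{M}^{\ast }(\succ )$
for the set of \textbf{constrained efficient} matchings, that is, the stable
matchings for $\succ $ that no stable matching for $\succ $ Pareto dominates.

\subsection{Priority orders}

Let $\mathcal{P}$ denote the set of (strict) \textbf{partial orders} on $I$,
the asymmetric and transitive relations. Let $\mathcal{A}$ denote the set of
\textbf{acyclic} relations, those with no cycle
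$i_{1}\succ _{s}\cdots \succ _{s}i_{m}\succ _{s}i_{1}$. Then
$\mathcal{P}\subseteq \mathcal{A}$.

\subsection{Linear order extension and deferred acceptance}

Let $\mathcal{E}(\succ )$ be the set of profiles $\succ ^{\ast }$ of strict
linear orders with ${\succ _{s}}\subseteq {\succ _{s}^{\ast }}$ for every
$s$. This set is nonempty exactly when
${\succ }\in \mathcal{A}^{\left\vert S\right\vert }$. For a problem $\hat{G}$
with linear priorities, $DA(\hat{G})$ denotes the outcome of the
student-proposing deferred acceptance (SPDA) algorithm. We use the following
classical result.

\begin{remark}
(Gale and Shapley, 1962) If the priorities in $\hat{G}$ are linear orders,
then $DA(\hat{G})$ is stable in $\hat{G}$, and every student weakly prefers
it to every matching that is stable in $\hat{G}$.\footnote{%
We recall the proof of the second assertion. Let $\nu $ be stable, and
consider the first step at which some student $i$ is rejected by $s=\nu (i)$.
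Among the $q_{s}$ higher-priority students then held by $s$, some $j$ has
$\nu (j)\neq s$. Since $\nu (j)$ has not rejected $j$ at an earlier step, $j$
prefers $s$ to $\nu (j)$. This contradicts the fairness of $\nu $.}
\end{remark}

\section{EADA mechanism}

We use the mechanism of Kitahara and Okumura (2026a), which adapts that of
Tang and Yu (2014). Fix ${\succ ^{\ast }}\in \mathcal{E}(\succ )$, and start
from $I^{1}=I$, $S^{1}=S$ and $P^{1}=P$.

\begin{description}
\item[Round $k\geq 1$] Let $G^{k}=(I^{k},S^{k},P^{k},\succ ^{\ast },q)$. Set
$\mu ^{k}(i)=DA(G^{k})(i)$ for $i\in I^{k}$ and $\mu ^{k}(i)=\mu ^{k-1}(i)$
for $i\notin I^{k}$.

A school $s\in S^{k}$ is \textbf{underdemanded} if no $i\in I^{k}$ has
$sP_{i}^{k}\mu ^{k}(i)$, or equivalently, if $s$ rejects nobody in this run
of the SPDA. Let $U^{k}$ be the set of these schools, and let
$E^{k}=\{i\in I^{k}\mid \mu ^{k}(i)\in U^{k}\cup \{\emptyset \}\}$.
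Eliminate both sets: $I^{k+1}=I^{k}\setminus E^{k}$ and
$S^{k+1}=S^{k}\setminus U^{k}$.

For $i\in I^{k+1}$, let $Z_{i}^{k+1}$ consist of the schools $s\in S^{k+1}$
that are acceptable under $P_{i}^{k}$ and satisfy
\begin{equation}
h\succ _{s}i\ \text{ and }\ sP_{h}\mu ^{k}(h)\quad \text{for some }h\in
E^{k}.  \label{delete}
\end{equation}
Obtain $P_{i}^{k+1}$ from $P_{i}^{k}$ by moving the schools in $Z_{i}^{k+1}$
below $\emptyset $, keeping the order of all other alternatives.
\end{description}

The mechanism stops at the first Round $K$ with $I^{K+1}=\emptyset $, and its
outcome is $EA(\succ ,\succ ^{\ast })=\mu ^{K}$.\footnote{%
Every round eliminates a student. This is clear if someone in $I^{k}$ is
unmatched. Otherwise nobody is rejected in the last step of the SPDA in which
applications are made. A school receiving an application in that step had a
free seat before it, and so has never rejected anyone.} A school that is not
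underdemanded is full, so its students remain for the next round. Hence every
school has also been eliminated by the end of Round $K$.

Our main purpose is to prove the following result.

\begin{theorem}
(Kitahara and Okumura, 2026a) Let
${\succ }\in \mathcal{P}^{\left\vert S\right\vert }$. For every
${\succ ^{\ast }}\in \mathcal{E}(\succ )$, we have
$EA(\succ ,\succ ^{\ast })\in \mathcal{M}^{\ast }(\succ )$.
\end{theorem}

The Appendix contains the proof. Transitivity is used there once, in Lemma 1.

\section{Acyclic priorities}

Condition (\ref{delete}) refers to the original preference $P_{h}$, whereas
$DA(G^{k})$ is stable with respect to the current preferences $P^{k}$.
Without transitivity this difference matters: a student may be forced to give
up the seat she holds.

\subsubsection*{\textbf{Example 1}}

There are five students and three schools, with $q_{s_{1}}=q_{s_{2}}=1$ and
$q_{s_{3}}=2$. The priorities are
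\begin{equation*}
{\succ _{s_{1}}}=\{(i_{2},i_{3}),(i_{3},i_{4})\},\qquad {\succ _{s_{2}}}={%
\succ _{s_{3}}}=\emptyset ,
\end{equation*}
where $(h,i)$ stands for $h\succ _{s}i$. They are acyclic, but
$\succ _{s_{1}}$ is not transitive. The table lists the preferences and an
extension profile $\succ ^{\ast }$.

\begin{center}
\begin{tabular}{llllllll}
$P_{i_{1}}$ & $P_{i_{2}}$ & $P_{i_{3}}$ & $P_{i_{4}}$ & $P_{i_{5}}$ &
$\succ _{s_{1}}^{\ast }$ & $\succ _{s_{2}}^{\ast }$ &
$\succ _{s_{3}}^{\ast }$ \\ \hline
$s_{2}$ & $s_{1}$ & $s_{1}$ & $s_{1}$ & $s_{1}$ & $i_{1}$ & $i_{5}$ &
$i_{5}$ \\
$s_{1}$ & $s_{3}$ & $s_{3}$ & $s_{2}$ & $s_{3}$ & $i_{2}$ & $i_{4}$ &
$i_{4}$ \\
$\emptyset $ & $\emptyset $ & $\emptyset $ & $\emptyset $ & $\emptyset $ &
$i_{3}$ & $i_{3}$ & $i_{3}$ \\
&  &  &  &  & $i_{4}$ & $i_{2}$ & $i_{2}$ \\
&  &  &  &  & $i_{5}$ & $i_{1}$ & $i_{1}$
\end{tabular}
\end{center}

We write a matching as the list of the assignments of $i_{1},\ldots ,i_{5}$.
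Round 1 gives
\begin{equation*}
\mu ^{1}=(s_{1},\emptyset ,s_{3},s_{2},s_{3}).
\end{equation*}
Each school rejects someone, so only $i_{2}$ is eliminated. The only change
in preferences is that $s_{1}$ becomes unacceptable to $i_{3}$. Round 2 gives
\begin{equation*}
\mu ^{2}=(s_{2},\emptyset ,s_{3},s_{1},s_{3}).
\end{equation*}
The only rejection is that of $i_{5}$ by $s_{1}$, so $I^{3}=\{i_{4}\}$ and
$S^{3}=\{s_{1}\}$. Now $i_{3}\in E^{2}$, $i_{3}\succ _{s_{1}}i_{4}$ and
$s_{1}P_{i_{3}}\mu ^{2}(i_{3})$. Thus $s_{1}\in Z_{i_{4}}^{3}$, and $i_{4}$
is unmatched in Round 3:
\begin{equation*}
EA(\succ ,\succ ^{\ast })=(s_{2},\emptyset ,s_{3},\emptyset ,s_{3}).
\end{equation*}
This outcome is Pareto dominated by
$\nu =(s_{2},s_{1},s_{3},\emptyset ,s_{3})$. Moreover, $\nu $ is stable for
$\succ $: it is individually rational, it fills every school, and nobody has
priority over $i_{2}$ at $s_{1}$.

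\bigskip

Example 1 shows that Lemma 1 and Theorem 2 of Kitahara and Okumura (2026a) do
not hold, as stated, for all acyclic priorities. The proof of their Lemma 1
applies the stability of the preceding SPDA outcome to a comparison made
under the original preferences. For partial orders, Lemma 1 in our Appendix
justifies that step.

The remedy is small. Let $EA^{\prime }(\succ ,\succ ^{\ast })$ be the outcome
when $P_{h}$ is replaced by $P_{h}^{k}$ in (\ref{delete}).

\begin{theorem}
Let ${\succ }\in \mathcal{A}^{\left\vert S\right\vert }$ and
${\succ ^{\ast }}\in \mathcal{E}(\succ )$. Then
$EA^{\prime }(\succ ,\succ ^{\ast })$ is individually rational and
non-wasteful, and no stable matching for $\succ $ Pareto dominates it. If
${\succ }\in \mathcal{P}^{\left\vert S\right\vert }$, then
$EA^{\prime }(\succ ,\succ ^{\ast })=EA(\succ ,\succ ^{\ast })$.
\end{theorem}

This result is also proved in the Appendix. Fairness cannot be added to its
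first assertion. In Example 1, $EA^{\prime }(\succ ,\succ ^{\ast })=\mu ^{2}$,
which violates the priority of $i_{3}$ over $i_{4}$ at $s_{1}$. Thus the
modified mechanism behaves as Kitahara and Okumura (2026a) describe: it may
improve too much, but never too little.

\section*{Concluding Remarks}

Under partial orders, the constrained efficiency of the EADA mechanism can be
read off the order of elimination. That order also explains the link with
stable improvement cycles. In such a cycle, each student wants the school of
the next, and nobody who wants that school has priority over her there. By
Lemma 3 in the Appendix, at the EADA outcome each student in the cycle would
have been eliminated strictly before the next, which is impossible.

Under acyclic priorities, the modification in Section 4 recovers every part
of constrained efficiency except fairness. We do not address the question,
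raised by Kitahara and Okumura (2026a), of designing a mechanism that is
constrained efficient on that whole domain.

\section*{References}

\begin{description}
\item Abdulkadiro\u{g}lu, A., Pathak, P.A., Roth, A.E. 2009.
Strategy-proofness versus efficiency in matching with indifferences:
Redesigning the NYC high school match. American Economic Review 99(5),
1954--1978.

\item Dur, U., Gitmez, A., Y\i lmaz, \"{O}. 2019. School choice under partial
fairness. Theoretical Economics 14(4), 1309--1346.

\item Erdil, A. 2014. Strategy-proof stochastic assignment. Journal of
Economic Theory 151, 146--162.

\item Erdil, A., Ergin, H. 2008. What's the matter with tie-breaking?
Improving efficiency in school choice. American Economic Review 98(3),
669--689.

\item Gale, D., Shapley, L.S. 1962. College admissions and the stability of
marriage. American Mathematical Monthly 69(1), 9--15.

\item Kesten, O. 2010. School choice with consent. Quarterly Journal of
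Economics 125(3), 1297--1348.

\item Kitahara, M., Okumura, Y. 2021. Improving efficiency in school choice
under partial priorities. International Journal of Game Theory 50, 971--987.

\item Kitahara, M., Okumura, Y. 2026a. Stable improvement cycle mechanism
versus efficiency-adjusted deferred acceptance mechanism beyond weak priority
orders. arXiv:2609.12543, version dated September 14, 2026.

\item Kitahara, M., Okumura, Y. 2026b. School choice problems with priority
adjustments. arXiv:2609.12558.

\item Tang, Q., Yu, J. 2014. A new perspective on Kesten's school choice with
consent idea. Journal of Economic Theory 154, 543--561.
\end{description}

\section*{Appendix}

We prove three lemmas and then the two theorems. Until the proof of Theorem
2, assume ${\succ }\in \mathcal{P}^{\left\vert S\right\vert }$. Write
$\mu =\mu ^{K}$, and let $\kappa (x)$ be the round in which a student or
school $x$ is eliminated. Thus $\mu (i)=\mu ^{k}(i)$ for all
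$k\geq \kappa (i)$.

Say that $h$ \textbf{bars} $i$ from $s$ in Round $k$ if
\begin{equation*}
\kappa (h)<k,\qquad h\succ _{s}i,\qquad sP_{h}\mu (h).
\end{equation*}
Let $i\in I^{k}$ and $s\in S^{k}$. By (\ref{delete}), $s$ is acceptable under
$P_{i}^{k}$ exactly when it is acceptable under $P_{i}$ and $i$ is not barred
from it in Round $k$. Also, $P_{i}^{k}$ orders its acceptable schools as
$P_{i}$ does. Since the SPDA assigns only acceptable schools, $\mu ^{k}$ is
individually rational, and
\begin{equation}
sP_{i}\mu ^{k}(i)\ \text{ implies }\ sP_{i}^{k}\mu ^{k}(i),\ \text{ unless }i%
\text{ is barred from }s\text{ in Round }k.  \label{bar}
\end{equation}

\begin{lemma}
If $i\in I^{k}$, $\mu ^{k}(i)=s\in S$ and $h\succ _{s}i$, then
$\mu ^{k}(h)R_{h}s$.
\end{lemma}

\textbf{Proof.} Suppose $sP_{h}\mu ^{k}(h)$. Since $i$ receives $s$ in Round
$k$, nobody bars her from $s$ in that round. Hence $h\in I^{k}$, as otherwise
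$h$ would bar her. Nor is $h$ barred from $s$, since by transitivity anyone
barring $h$ would bar $i$. So $sP_{h}^{k}\mu ^{k}(h)$ by (\ref{bar}). As
$h\succ _{s}^{\ast }i$, this contradicts the stability of $DA(G^{k})$.
\textbf{Q.E.D.}

\begin{lemma}
For all $i\in I$ and $k<K$, $\mu ^{k+1}(i)R_{i}\mu ^{k}(i)$.
\end{lemma}

\textbf{Proof.} Only students in $I^{k+1}$ can change assignments. They are
exactly the students whom $\mu ^{k}$ places in $S^{k+1}$, so $\mu ^{k}$
restricts to a matching in $G^{k+1}$. By Lemma 1,
$\mu ^{k}(i)\notin Z_{i}^{k+1}$ for each of them. Hence $\mu ^{k}(i)$ is
still acceptable under $P_{i}^{k+1}$, and any school ranked above it by
$P_{i}^{k+1}$ was ranked above it by $P_{i}^{k}$. The restriction therefore
inherits stability in $G^{k+1}$ from $DA(G^{k})$, and Remark 1 gives the
claim. \textbf{Q.E.D.}

\begin{lemma}
If $s\in S$ and $sP_{i}\mu (i)$, then there is a student $h$ with
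$\kappa (h)<\kappa (s)$ and $sP_{h}\mu (h)$ such that $h=i$ or
$h\succ _{s}i$.
\end{lemma}

\textbf{Proof.} Let $k=\kappa (s)$. If $\kappa (i)<k$, take $h=i$. Otherwise
$i\in I^{k}$, and $sP_{i}\mu ^{k}(i)$ by Lemma 2. Since $s$ is underdemanded
in Round $k$, (\ref{bar}) shows that some $h$ bars $i$ from $s$ in that
round. \textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 1}

We have already noted that $\mu $ is individually rational.

\emph{Fairness.} Let $\mu (i)=s$, $h\succ _{s}i$ and $k=\kappa (i)$. Lemmas 2
and 1 give $\mu (h)\,R_{h}\,\mu ^{k}(h)\,R_{h}\,s$.

\emph{Non-wastefulness.} No school in $S^{2}$ is underdemanded in Round 1, so
all are full at $\mu ^{1}$, and $|I^{2}|=\sum_{s\in S^{2}}q_{s}$. By Lemma 2
the students in $I^{2}$ stay matched, and later rounds assign only schools in
$S^{2}$. Hence
\begin{equation}
\text{every school }s\text{ with }\kappa (s)>1\text{ is full at }\mu .
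\label{full}
\end{equation}
By Lemma 3, this includes every school that some student prefers to her
assignment.

\emph{Constrained efficiency.} Suppose that a stable matching $\nu $ Pareto
dominates $\mu $. Let $J=\{i\mid \nu (i)\neq \mu (i)\}$, and let $j$ be a
member of $J$ with the smallest elimination round, $k=\kappa (j)$.

Take any $i\in J$. Since $\nu (i)P_{i}\mu (i)R_{i}\emptyset $, Lemma 3
applies to $s=\nu (i)$. The student $h$ it provides belongs to $J$: otherwise
$h\succ _{s}i$ and $sP_{h}\nu (h)$, contrary to the fairness of $\nu $. Hence
$\kappa (s)>\kappa (h)\geq k$.

Thus $\nu $ places all of $J$ in $S^{k+1}$. It therefore places in $S^{k+1}$
everyone whom $\mu $ places there, and also $j$, for whom
$\mu (j)\in U^{k}\cup \{\emptyset \}$. By (\ref{full}), this exceeds the
total capacity of $S^{k+1}$. \textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 2}

Apply the notation above to the modified mechanism. For $h\in I^{k}$,
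$sP_{h}^{k}\mu ^{k}(h)$ implies $sP_{h}\mu ^{k}(h)$. So a school is still
made unacceptable only to students barred from it, and individual rationality
and (\ref{bar}) continue to hold. Apart from fairness, the preceding proofs
used Lemma 1 only to obtain $\mu ^{k}(i)\notin Z_{i}^{k+1}$ in Lemma 2. For
the modified mechanism this follows directly from the stability of
$DA(G^{k})$, since $h\succ _{s}i$ implies $h\succ _{s}^{\ast }i$. Hence
Lemmas 2 and 3 and the last two parts of the proof of Theorem 1 apply
unchanged. This proves the first assertion.

Now let ${\succ }\in \mathcal{P}^{\left\vert S\right\vert }$, and suppose
that the two mechanisms agree up to $G^{k}$. As just noted, the modified
condition implies (\ref{delete}). Conversely, let $s\in Z_{i}^{k+1}$ in the
original mechanism, with $h\in E^{k}$ as in (\ref{delete}). Since $s$ is
acceptable under $P_{i}^{k}$, student $i$ is not barred from $s$ in Round
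$k$, and by transitivity neither is $h$. Then (\ref{bar}) gives
$sP_{h}^{k}\mu ^{k}(h)$. The sets $Z_{i}^{k+1}$ thus coincide, and by
induction so do the outcomes. \textbf{Q.E.D.}

\end{document}
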